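\documentclass[pra,nofootinbib,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{asm}{LWE assumption}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Str}{\mathbb{S}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\erf}{erf}
\newcommand{\head}[1]{\vspace{0.2cm}\textbf{\emph{#1}.\,---}}

\begin{document}

\title{One Wigner-negative state makes weak simulation hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quasi-probability methods estimate the outcome probabilities of a quantum circuit at a cost set by its negativity. It is natural to hope that the same quantity controls the cost of sampling. We show that it does not. One copy of any Wigner-negative state of odd-dimensional qudits, combined with Wigner-positive ancillas of polynomial dimension and Clifford gates, produces samples that no efficient classical algorithm can imitate within a fixed constant error. The same holds for one photon in a Gaussian circuit with Wigner-positive ancillas. The proof assumes the hardness of learning with errors and uses a random oracle, which can be replaced by one round of classical interaction. The samples are efficiently verifiable, so a verifiable quantum advantage exists at an arbitrarily small constant negativity. For a class of states that includes the noisy strange states, we determine the smallest efficiently achievable error exactly. For noisy strange states it is attained by a single run on a free state, and polynomially many further runs do not lower it.
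\end{abstract}

\maketitle

Classical simulation is one of the main tools for locating the resources behind quantum advantage. For odd-dimensional qudits and for bosonic modes, the standard boundary is drawn by the Wigner function: a circuit whose components are all Wigner positive can be sampled on a classical computer~\cite{ME,VFGE,VWFE}. Beyond this boundary, the probability of any event can still be estimated, with an overhead quadratic in the $\ell_1$ norm of the quasi-probability~\cite{PWB}. The same estimator underlies error mitigation~\cite{TBG} and virtual resource distillation~\cite{YRTG}.

A quantum computer, however, delivers samples and not only estimates. Onishi, Hahn, and Takagi recently introduced \emph{weak distillation}, which turns a quasi-probability decomposition into a sampler that uses only free resources~\cite{OHT}. Their cost bound is proportional to the negativity. It also contains the exponential of an output entropy, and so generally grows exponentially with the system size. This leaves the central question open: can a circuit of small negativity be sampled efficiently, perhaps by a method that exploits its description?

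Existing results do not decide this. If the free states are stabilizer or Gaussian states, a few additional resource states can be sampled efficiently~\cite{BG,Seddon,DK}. These algorithms compute amplitudes or probabilities, which a general Wigner-positive circuit does not provide. Known hardness results, on the other hand, use a growing number of nonclassical components. Pashayan, Bartlett, and Gross separated estimation from sampling with Clifford circuits on extensively many magic states~\cite{PBG}. Prakash showed that many copies of any Wigner-negative qudit state are universal when Wigner-positive ancillas are free~\cite{Prakash}. Cryptographic proofs of quantumness~\cite{BCMVV,BKVV,KCVY,KLVY} evaluate a trapdoor function in superposition and do not keep the negativity bounded.

In this work, we answer the question in the negative. Under the learning-with-errors (LWE) assumption, \emph{one copy} of any Wigner-negative state makes a Wigner-positive circuit hard to sample within a constant error. The total negativity of the circuit is that of this one state, independently of the circuit size. We prove this for qudits and for bosonic modes, and we find the exact error threshold for a class of qudit states.

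\head{Preliminaries}
A \emph{register} is an oscillator or a qudit of odd dimension, at most polynomial in a size parameter $n$. A \emph{free circuit} has polynomial size and starts from a product of states whose Wigner functions are nonnegative and efficiently samplable. It applies Clifford or Gaussian gates and position or momentum measurements, under polynomial-time classical control. Such a circuit is simulated by drawing a phase-space point and following it through the gates~\cite{ME,VFGE,VWFE}.

Fix an odd prime $d$ and a state $\tau$ of $r$ qudits of dimension $d$, with Wigner function $W_\tau$ on $\F_d^{2r}$~\cite{Gross}. We supply one copy of $\tau$ to a free circuit, and allow the standard Wigner-positive embedding of a qudit into a larger one~\cite{GKP}. Every event then has probability
\begin{equation}
 \sum_u W_\tau(u)f(u),\qquad 0\le f(u)\le1, \label{eq:traj}
\end{equation}
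where $f(u)$ is its probability in the simulation with $\tau$ replaced by the point $u$. It can therefore be estimated within $\epsilon$ from $O(\|W_\tau\|_1^2/\epsilon^2)$ classical runs. Let $u^*$ minimize $W_\tau$, and put
\begin{equation}
 \nu=-W_\tau(u^*),\qquad
 \kappa=\frac{d^{2r}-d^{2r-1}}{d^{2r}-1}>\frac23 .
\end{equation}
We call $\tau$ Wigner negative if $\nu>0$. Sampling errors are measured in total variation distance.

Our hardness assumption is the standard decisional LWE assumption with polynomial modulus~\cite{Regev,PRS}. We need it only against classical algorithms.

\begin{asm}
Let $M$ be the least power of $d$ with $M\ge n^{10}$, and let $N=dM^2$ and $m=n^2$. Take $A\in\Z_N^{m\times n}$ and $s\in\Z_N^n$ uniformly. Take $e\in\Z^m$ with independent entries of probability proportional to $\exp(-\pi x^2/n^2)$. No classical polynomial-time algorithm distinguishes $(A,As+e)$ from uniform with non-negligible advantage.
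\end{asm}

The classical control of our circuits evaluates a public hash function $H$ once, on measurement outcomes. We model $H$ as a random oracle~\cite{BR}, to which the simulator also has access. It is never evaluated in superposition.

\head{Hardness of weak simulation}
We begin with the simplest sampler, which substitutes a probability distribution for $W_\tau$ and runs the simulation once.

\begin{pro}\label{pro:subst}
Let $\tau$ be Wigner negative. Every free circuit with one copy of $\tau$ can be sampled in polynomial time within error $(\|W_\tau\|_1-1)/2$. If $r=1$ and $W_\tau(u)\ge\nu/(d^2-1)$ for all $u\ne u^*$, it can be sampled within error $\kappa\nu$.
\end{pro}

The proof is in Sec.~\ref{sec:phase} of the Supplemental Material. One might expect that more running time would drive this error to zero, as it does for estimation. Our main result shows otherwise.

\begin{thm}\label{thm:main}
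Let $\tau$ be Wigner negative. One can generate in polynomial time a random free circuit $C$ with one copy of $\tau$, on $O(n^3)$ qudits of dimension $N$, together with a secret polynomial-time test, such that:

(i) The output of $C$ passes the test with probability $\kappa(1+\nu)-o(1)$.

(ii) Under the LWE assumption, the output of any classical polynomial-time algorithm that is given $C$ and the random oracle passes with probability at most $\kappa+o(1)$.

Hence no such algorithm samples from $C$ within a constant error $\epsilon<\kappa\nu$, even on average over $C$. If the tester replaces the hash value by a fresh random challenge, sent after the first measurement outcomes have been reported, then (i) and (ii) hold without an oracle.
\end{thm}

We give the construction in Sec.~\ref{sec:construction} and the proof in Sec.~\ref{sec:proof}. Together with the simulation of Wigner-positive circuits, the theorem gives a dichotomy: one copy of $\tau$ provides a sampling advantage if and only if $\tau$ is Wigner negative. Since $(\|W_\tau\|_1-1)/2\le d^{2r}\nu$, the smallest efficiently achievable error is proportional to $\nu$ in any fixed dimension. Under the second condition of Proposition~\ref{pro:subst}, it equals $\kappa\nu$.

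The test rests on the inequality that relates negativity to contextuality~\cite{HWVE}. Draw a nonzero direction $\xi\in\F_d^{2r}$ uniformly and ask whether $\xi\cdot(u-u^*)\ne0$. For any point $u$ chosen independently of $\xi$, this holds with probability at most $\kappa$. For $u$ weighted by $W_\tau$, it holds with probability $\kappa(1+\nu)$. We make this inequality binding on a simulator by hiding $\xi$ in the circuit.

Hiding a measurement basis with LWE is an established idea~\cite{Mahadev,KCVY,KLVY,ABCC,BK}. The obstacle is to do it without negativity, and the discrete Gaussian superpositions used in lattice protocols are Wigner negative. We observe that erasing the coherence between even and odd positions removes this negativity exactly. The resulting rank-two state still has small position \emph{and} small momentum. With such ancillas, a Clifford circuit measures a hidden Pauli operator on halves of entangled pairs. In phase space, the circuit acts much like the sender in lattice-based oblivious transfer~\cite{BD}.

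The second step forces a simulator to commit to a phase-space point. After the hidden measurement, a hash of the outcomes~\cite{FS} selects a random stabilizer code on the other halves. The circuit measures the syndrome and performs a Bell measurement between the logical system and $\tau$. A classical simulator can be rewound~\cite{PS}, and its syndromes for different codes then reveal a phase-space point. This remains true if it tries polynomially many hash values and keeps its favorite.

\head{Applications}
We first return to weak distillation. Write $\tau=c_+\sigma_+-c_-\sigma_-$ with Wigner-positive states $\sigma_\pm$. By linearity, the state of $C$ before its final measurement has a decomposition with the same coefficients into states prepared by free circuits. A weak distillation protocol must, with probability $1-\delta$, produce a sampler of error at most $\epsilon$~\cite{OHT}.

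\begin{cor}\label{cor:weak}
Under the assumptions of Theorem~\ref{thm:main}, every weak distillation protocol that uses polynomially many free operations and polynomial classical time has $\epsilon+\delta\ge\kappa\nu-o(1)$ on these circuits.
\end{cor}

Indeed, simulating the free operations turns the protocol into a classical sampler of error at most $\epsilon+\delta+o(1)$. The protocol may know the circuit and act jointly on many copies. In particular, no efficient protocol can replace the entropy factor of Ref.~\cite{OHT} by a polynomial.

As an example, let $\Str$ be the projector onto the qutrit strange state $(\ket1-\ket2)/\sqrt2$, and let $\tau_F=F\Str+(1-F)(I-\Str)/2$. For $F>1/2$,
\begin{equation}
 \tau_F=2F\,\tau_{1/2}-(2F-1)\,\tau_0
\end{equation}
is a decomposition into Wigner-positive states with $c_-=2F-1$. Here $\nu=c_-/3$, and Proposition~\ref{pro:subst} and Theorem~\ref{thm:main} meet at the error $c_-/4$. The distribution substituted in Proposition~\ref{pro:subst} is the Wigner function of $\tau_{1/2}$. Thus one unmitigated run on $\tau_{1/2}$ is an optimal efficient protocol in the worst case, although expectation values can be mitigated to any accuracy with constant overhead. This holds however small the constant $c_-$ is.

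The error can also be made large. With $k$ copies of $\Str$, for any constant $k$, the $\ell_1$ norm is $(5/3)^k$ and no error below $1-(3/4)^k$ is efficiently achievable (Sec.~\ref{sec:copies}).

We next consider bosonic systems, where no growing local dimension has to be introduced.

\begin{thm}\label{thm:cv}
Let $\tau$ be a state of finitely many modes whose Wigner function is integrable and negative somewhere. For a suitable odd prime $d$ and constant $\nu>0$, Theorem~\ref{thm:main} holds for Gaussian circuits with homodyne detection and one copy of $\tau$. The other $O(n^3)$ inputs are single-mode Wigner-positive states of polynomial energy. For a single photon, one can take $d=3$ and $\kappa\nu>0.13$.
\end{thm}

The proof is in Sec.~\ref{sec:cv}. The ancillas are squeezed finite-energy versions of the maximally mixed Gottesman--Kitaev--Preskill (GKP) qubit~\cite{GKP}. The theorem also covers a photon that has suffered any loss below $50\%$.

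Finally, if one asks for multiplicative accuracy, qutrits suffice and no oracle is needed.

\begin{pro}\label{pro:exact}
There is a Wigner-positive three-qutrit state $\omega$ with the following property. If nonadaptive Clifford circuits on stabilizer states, copies of $\omega$, and one copy of $\Str$ can be sampled in classical polynomial time within a multiplicative factor below $\sqrt2$, then the polynomial hierarchy collapses.
\end{pro}

This is a one-copy version of an observation in Ref.~\cite{Prakash}, and its proof (Sec.~\ref{sec:exact}) uses the ancilla introduced there.

\head{Conclusions}
Wigner negativity bounds the cost of estimating probabilities, but under the assumptions above it does not bound the cost of sampling. What it controls for sampling is the error: an efficient simulator can reach an error of the order of the negativity and cannot go further. A single negative state therefore turns a classically simulable device into one with a verifiable advantage.

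Our parameters are chosen for short proofs and are far from practical. The constant-error theorems use ancillas of growing dimension or energy, and we do not know whether ancillas of fixed size suffice. It would also be interesting to remove the oracle from the noninteractive statement, perhaps under the knowledge assumptions used for single-round proofs of quantumness~\cite{AGGM,Gheorghiu}, and to find the exact threshold for every state.

\clearpage
\onecolumngrid
\begin{center}\textbf{\large Supplemental Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{\arabic{section}}
\renewcommand{\thesubsection}{\thesection.\arabic{subsection}}
\makeatletter\renewcommand{\p@subsection}{}\makeatother

\section{List of symbols}

\begin{tabular}{@{}l@{\qquad}l@{}}
$d,\ r,\ \tau$ & Fixed prime, number of resource systems, and resource state\\
$M,\ N,\ m$ & LWE parameters: $M\ge n^{10}$, $N=dM^2$, $m=n^2$\\
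$K=4n+1$ & Number of blocks of entangled pairs\\
$\mD=\F_d^{2r}\setminus\{0\}$ & Directions, in a fixed order $\prec$\\
$\xi$ & The secret direction\\
$|x|_N$ & Distance from $x$ to $N\Z$\\
$g_\sigma(x)=\exp(-\pi x^2/\sigma^2)$ & Gaussian of width $\sigma$
\end{tabular}

\medskip
Constants in $O(\cdot)$ may depend on $d$, $r$, and $\tau$. A quantity is negligible if it is $n^{-\omega(1)}$. Elements of $\F_d$ and $\Z_N$ are represented by their least nonnegative residues when used as integer coefficients. A random variable with weight $g_\sigma$ on $\mathbb R$, or on a lattice $\beta\Z$, exceeds $\sigma\sqrt n$ in absolute value with probability at most $2e^{-\pi n}$~\cite{MP}.

\section{Phase-space simulation and proof of Proposition~\ref{pro:subst}}\label{sec:phase}

For a qudit of odd dimension $N$, the Wigner function is
\begin{equation}
 W_\rho(q,p)=\frac1N\sum_{x\in\Z_N}e^{-4\pi ixp/N}\bra{q+x}\rho\ket{q-x}. \label{eq:wigner}
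\end{equation}
We use three standard facts~\cite{Gross,VFGE}. The Wigner function of a product state is a product. Every symplectic matrix over $\Z_N$ is implemented by a Clifford unitary that moves phase-space points by that matrix. A position or momentum measurement returns the corresponding coordinate. The same facts hold for oscillators with integrable Wigner functions, Gaussian unitaries, and homodyne detection~\cite{ME,VWFE}. They imply Eq.~\eqref{eq:traj}, also for adaptive circuits. We may therefore analyze a circuit by following a point.

We need only one kind of gate. Let $R=(q,p)$ collect the coordinates of some registers. For an integer vector $\ell=(\ell_q,\ell_p)$, put $J\ell=(\ell_p,-\ell_q)$. We say that a further register $(Q,P)$ \emph{reads} $\ell\cdot R$ when we apply
\begin{equation}
 Q\mapsto Q+\ell\cdot R,\qquad P\mapsto P,\qquad R\mapsto R+P\,J\ell . \label{eq:read}
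\end{equation}
This is the time-one flow of the Hamiltonian $P\,\ell\cdot R$, so it is an integer symplectic map. It changes another linear form $\ell'\cdot R$ by $P\,\ell'\cdot J\ell$.

Each qudit of $\tau$ is embedded into dimension $N=dM^2$ by the isometry $\ket j\mapsto M^{-1/2}\sum_{k\in\Z_M}\ket{M(j+dk)}$~\cite{GKP}. For an embedded operator, a term of Eq.~\eqref{eq:wigner} is nonzero only if $M$ divides $q$ and $x$. Summing over $x$ in each residue class modulo $dM$ then forces $M$ to divide $p$. The Wigner function at $(Ma,Mb)$ is $M^{-2}$ times the original one at $(a,b)\bmod d$. Thus the embedding is Wigner positive, and the embedded state has coordinates $R_\tau=Mu_\tau$, where $u_\tau\bmod d$ has weight $W_\tau$.

\begin{proof}[Proof of Proposition~\ref{pro:subst}]
We ignore the exponentially small error of sampling with finite precision. Write $W_\tau=(1+c)\mu_+-c\mu_-$, where $\mu_\pm$ are probability distributions and $c=(\|W_\tau\|_1-1)/2$. Substituting $\mu_+$ changes Eq.~\eqref{eq:traj} by $c\sum_u(\mu_+(u)-\mu_-(u))f(u)$, which is at most $c$ in absolute value.

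For the second claim, substitute the distribution $\mu$ with $\mu(u^*)=0$ and $\mu(u)=W_\tau(u)-\nu/(d^2-1)$ elsewhere. The true probability of an event exceeds the simulated one by $\nu(\bar f-f(u^*))$, where $\bar f$ is the average of $f$ over $u\ne u^*$.

The event corresponds to an effect $0\le E\le I$ on the qudit, and $f(u)=\Tr[E\Delta_u]$, where $\Delta_u$ is the parity operator about $u$. These operators satisfy $\sum_u\Delta_u=dI$, and $(I-\Delta_{u^*})/2$ is a projector of rank $(d-1)/2$. Hence
\begin{equation}
 d-1\ge\Tr E-f(u^*)=\frac{(d^2-1)\bar f-(d-1)f(u^*)}{d}.
\end{equation}
This gives $(d+1)\bar f\le d+f(u^*)$. Since $f(u^*)\ge0$, we get $\bar f-f(u^*)\le d/(d+1)=\kappa$.
\end{proof}

\section{The construction}\label{sec:construction}

\subsection{Wigner-positive ancillas}

\begin{lem}\label{lem:anc}
There are four states of one $N$-dimensional qudit with nonnegative, efficiently samplable Wigner functions whose points satisfy, except with negligible probability,
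\begin{equation}
\begin{aligned}
 \mathsf Z&:\ q\in dM\Z,\quad p\in M\Z; &\qquad
 \mathsf X&:\ q\in M\Z,\quad p\in dM\Z;\\
 \mathsf U&:\ q\in\Z,\quad p\in N\Z; &
 \mathsf G&:\ |q|_N\le2\sqrt n\,M^{3/2},\quad |2p|_N\le4d\sqrt{nM}.
\end{aligned}\label{eq:support}
\end{equation}
\end{lem}

\begin{proof}
The states $\mathsf Z$ and $\mathsf X$ are the embeddings of $\ket0$ and of the uniform superposition in dimension $d$. The state $\mathsf U$ is the uniform superposition in dimension $N$.

For $\mathsf G$, consider a vector $\ket\phi$, a unitary $X$, and a width $\varsigma$, and define
\begin{equation}
 \Omega=\sum_{k,l\in\Z}g_\varsigma(k)g_\varsigma(l)\,X^{k+l}\ket\phi\bra\phi X^{-(k-l)}
 =\ket{\psi_0}\bra{\psi_0}+\ket{\psi_1}\bra{\psi_1},\qquad
 \ket{\psi_\iota}=\sum_{x\in2\Z+\iota}\sqrt{g_\varsigma(x)}\,X^x\ket\phi . \label{eq:comb}
\end{equation}
The second equality holds because $(k+l,k-l)$ runs over the pairs of integers of equal parity, and $2(k^2+l^2)=(k+l)^2+(k-l)^2$. Thus $\Omega\ge0$.

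Take $\ket\phi=\ket0$, let $X$ be the cyclic shift, and set $\varsigma=M^{3/2}$. Let $\mathsf G=\Omega/\Tr\Omega$. The operator $\ket{k+l}\bra{k-l}$ has Wigner function $e^{-4\pi ilp/N}/N$ for $q\equiv k$ and zero otherwise. Poisson summation over $l$ gives
\begin{equation}
 W_{\mathsf G}(q,p)\propto\Big[\sum_{k\equiv q\ (N)}g_\varsigma(k)\Big]\Big[\sum_{k'\equiv2p\ (N)}g_{N/\varsigma}(k')\Big]>0 .
\end{equation}
So $q$ and $2p$ are independent discrete Gaussians reduced modulo $N$, with widths $M^{3/2}$ and $d\sqrt M$. The tail bound gives Eq.~\eqref{eq:support}.
\end{proof}

\subsection{Keys}

Choose $\xi\in\mD$ uniformly. For each $\zeta\in\mD$, independently generate a pair $(A_\zeta,b_\zeta)\in\Z_N^{m\times n}\times\Z_N^m$ as follows.
\begin{itemize}
\item If $\zeta\ne\xi$, draw $A_\zeta,s_\zeta,e_\zeta$ as in the LWE assumption and set $b_\zeta=A_\zeta s_\zeta+2e_\zeta$.
\item If $\zeta=\xi$, draw the first $m-1$ rows of $(A_\xi,b_\xi)$ uniformly, and draw $t\in\{0,1\}^{m-1}\times\{1\}$ uniformly. Choose the last row so that $t^{T}A_\xi=0$ and $t\cdot b_\xi=M$ modulo $N$.
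\end{itemize}
The public key consists of all the pairs. The secret consists of $\xi$, $t$, and the $s_\zeta$.

\begin{lem}\label{lem:key}
Under the LWE assumption, the public key is indistinguishable from uniform in classical polynomial time, even given $\xi$.
\end{lem}

\begin{proof}
Multiplying an LWE instance by $2$, which is invertible modulo $N$, gives a pair of the first kind. For the second kind, the first $m-1$ rows define a linear map from $\{0,1\}^{m-1}$ to $\Z_N^{n+1}$. These maps form a universal hash family, since the difference of two distinct inputs has an entry $\pm1$. By the leftover hash lemma~\cite{HILL}, $(A_\xi,b_\xi)$ is within distance $\frac12(N^{n+1}2^{1-m})^{1/2}$ of uniform. This is negligible because $m=n^2$ and $\log N=O(\log n)$. Now replace the constantly many pairs one at a time.
\end{proof}

\subsection{Challenges}

We first choose a basis $\bff_0,\bff_1,\dots,\bff_{2n},\bff'_1,\dots,\bff'_{2n}$ of $\F_d^K$ with $\bff_0\cdot\bff_0=1$, with $\bff_i\cdot\bff'_i=1$ for $i\ge1$, and with all other dot products zero. To do so, pick $\alpha,\beta\in\F_d$ with $\alpha^2+\beta^2=-1$. On each of $n$ groups of four coordinates, use
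\[
 \bff=(1,0,\alpha,\beta),\ (0,1,-\beta,\alpha),\qquad
 \bff'=\tfrac12(1,0,-\alpha,-\beta),\ \tfrac12(0,1,\beta,-\alpha).
\]
Use the last coordinate for $\bff_0$.

A \emph{challenge} is a pair $(B,\theta)$, where $B$ is a skew-symmetric $2n\times2n$ matrix over $\F_d$ and $\theta\in\F_d^{2n}$. The oracle $H$ takes uniformly random values in the set of challenges. A challenge defines a $2n\times K$ matrix $T$ with rows $T_i$, and a vector $\lambda$, by
\begin{equation}
 T_i=\bff'_i+\theta_i\bff_0+\sum_{j=1}^{2n}\big(B_{ij}-\tfrac12\theta_i\theta_j\big)\bff_j,\qquad
 \lambda=\bff_0-\sum_{j=1}^{2n}\theta_j\bff_j .
\end{equation}

\begin{lem}\label{lem:hash}
Every challenge satisfies $T_i\cdot T_j=0$, $T_i\cdot\lambda=0$, and $\lambda\cdot\lambda=1$. For a uniform challenge and any fixed $a\ne0$, we have $\Prob(Ta=0)\le d^{1-2n}$. The matrices of three independent uniform challenges have a common nonzero kernel vector with probability at most $d^{4-2n}$.
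\end{lem}

\begin{proof}
The identities follow by expansion, using $B_{ij}+B_{ji}=0$. Put $x_i=\bff_i\cdot a$ and $x'_i=\bff'_i\cdot a$ for $i\ge1$, and put $x_0=\bff_0\cdot a$. Then
\[
 Ta=x'+x_0\theta+Bx-\tfrac12(\theta\cdot x)\theta .
\]
If $x_k\ne0$ for some $k\ge1$, the independent entries $B_{ik}$ with $i\ne k$ make $2n-1$ coordinates of $Ta$ jointly uniform. If $x=0$ and $x_0\ne0$, then $Ta$ is uniform. Otherwise $Ta=x'\ne0$. The last claim follows from the union bound $d^{4n+1}d^{3(1-2n)}=d^{4-2n}$.
\end{proof}

\subsection{The circuit and the test}

The circuit $C$ depends on the public key only. It proceeds in four steps.
\begin{enumerate}
\item For each block $j=1,\dots,K$, prepare $r$ pairs in the states $(\mathsf X,\mathsf Z)$. In each pair, let the $\mathsf Z$ register read the position of the $\mathsf X$ register. Write $R_j=(q,p)$ for the coordinates of the $\mathsf X$ registers. Write $R'_j=(q,-p)$ for those of the $\mathsf Z$ registers, with the momenta reversed.

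\item For each block $j$, go through the directions $\zeta\in\mD$ in order. For each one, prepare $n$ fresh $\mathsf U$ registers with positions $x$, and $m$ fresh $\mathsf G$ registers. Let the $i$th $\mathsf G$ register read $(A_\zeta x)_i+(b_\zeta)_i\,\zeta\cdot R_j$. Measure the positions $y_{j\zeta}$ of the $\mathsf G$ registers and the momenta $z_{j\zeta}$ of the $\mathsf U$ registers. Let $Y$ be the list of all these outcomes.

\item Compute the challenge $H(Y)$, and from it $T$ and $\lambda$.

\item Use fresh $\mathsf Z$ registers to read, one at a time, the $2r$ components of each of
\begin{equation}
 \sum_jT_{ij}R'_j\quad(1\le i\le2n),\qquad \sum_j\lambda_jR'_j-R_\tau . \label{eq:forms}
\end{equation}
Measure their positions, divide by $M$, and reduce modulo $d$. Call the resulting vectors $v_1,\dots,v_{2n}$ and $w-u^*$. Output $(Y,v,w)$.
\end{enumerate}
The circuit uses $O(n^3)$ registers. All inputs other than $\tau$ are Wigner positive, and all gates are of the form \eqref{eq:read}.

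The test decodes $Y$ into a vector $a(Y)\in\F_d^K$. Its $j$th entry is obtained by computing
\begin{equation}
 t\cdot y_{j\xi}+M\sum_{\zeta\prec\xi}(\xi\cdot J\zeta)\,s_\zeta\cdot z_{j\zeta}\pmod N, \label{eq:decode}
\end{equation}
dividing by $M^2$, rounding to the nearest integer, and reducing modulo $d$. With $T$ and $\lambda$ determined by $H(Y)$, the output passes if $a=a(Y)$ satisfies
\begin{equation}
 T_i\cdot a=\xi\cdot v_i\quad\text{for all }i,\qquad\text{and}\qquad \lambda\cdot a\ne\xi\cdot w . \label{eq:test}
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We show that $C$ passes \eqref{eq:test} with probability $\kappa(1+\nu)-o(1)$, and that a classical polynomial-time algorithm passes with probability at most $\kappa+o(1)$. The sampling bound follows, because the difference between these probabilities is at most the average total variation distance.

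\subsection{The quantum circuit passes}\label{sec:complete}

Fix the point $u_\tau$ of $\tau$. Except with negligible probability, all ancilla points obey Eq.~\eqref{eq:support} and all entries of the $e_\zeta$ are at most $n^{3/2}$ in absolute value. Assume this from now on.

In Step 1, each pair undergoes $q_{\mathsf Z}\mapsto q_{\mathsf Z}+q_{\mathsf X}$ and $p_{\mathsf X}\mapsto p_{\mathsf X}-p_{\mathsf Z}$. Hence there are integer vectors $u_j$ with
\begin{equation}
 R_j=Mu_j,\qquad R'_j\equiv Mu_j\pmod{dM}. \label{eq:epr}
\end{equation}

Consider Step 2 in block $j$. Let $Q_\zeta,P_\zeta$ be the initial coordinates of the $\mathsf G$ registers used for the direction $\zeta$. These readings change neither $x$ nor $\zeta\cdot R_j$, since $\zeta\cdot J\zeta=0$. By Eq.~\eqref{eq:read}, modulo $N$,
\begin{equation}
 y_{j\zeta}=Q_\zeta+A_\zeta x+b_\zeta\,(\zeta\cdot R_j),\qquad
 z_{j\zeta}=-A_\zeta^TP_\zeta,\qquad
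 R_j\mapsto R_j+(b_\zeta\cdot P_\zeta)J\zeta . \label{eq:gadget}
\end{equation}
For $\zeta\ne\xi$, the coefficient of the displacement is $b_\zeta\cdot P_\zeta=-s_\zeta\cdot z_{j\zeta}+e_\zeta\cdot2P_\zeta$. When the direction $\xi$ is reached, we therefore have
\[
 R_j=Mu_j+\sum_{\zeta\prec\xi}\big(-s_\zeta\cdot z_{j\zeta}+e_\zeta\cdot2P_\zeta\big)J\zeta .
\]
The choice of $t$ gives $t\cdot y_{j\xi}=t\cdot Q_\xi+M\,\xi\cdot R_j$. So the quantity \eqref{eq:decode} equals
\begin{equation}
 M^2\,\xi\cdot u_j+t\cdot Q_\xi+M\sum_{\zeta\prec\xi}(\xi\cdot J\zeta)\,e_\zeta\cdot2P_\zeta \pmod N.
\end{equation}
By Eq.~\eqref{eq:support}, the last two terms together lie within
\[
 O\big(m\sqrt n\,M^{3/2}+M\,m\,n^{3/2}\sqrt{nM}\big)=O(n^4M^{3/2})=O(M^2/n)
\]
of $N\Z$. For large $n$, the rounding thus returns $a_j=\xi\cdot u_j\bmod d$.

Step 2 does not touch $R'_j$ or $R_\tau$. In Step 4, the product $\ell'\cdot J\ell$ of any two of the forms in \eqref{eq:forms} is an integer multiple of $T_i\cdot T_{i'}$, $T_i\cdot\lambda$, or $1-\lambda\cdot\lambda$. The minus sign in the last expression comes from the reversed momenta in $R'_j$. All three vanish modulo $d$ by Lemma~\ref{lem:hash}. A $\mathsf Z$ register has $P\in M\Z$, so each reading changes the other forms by multiples of $dM$. It also has $Q\in dM\Z$. Equation~\eqref{eq:epr} now gives, modulo $d$,
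\begin{equation}
 v_i=\sum_jT_{ij}u_j,\qquad w=\sum_j\lambda_ju_j-u_\tau+u^* .
\end{equation}
The equalities in \eqref{eq:test} hold, and $\lambda\cdot a-\xi\cdot w=\xi\cdot(u_\tau-u^*)$. For uniform $\xi\in\mD$, this is nonzero with probability $\kappa$ if $u_\tau\ne u^*$, and it is zero otherwise. By Eq.~\eqref{eq:traj}, the circuit passes with probability
\begin{equation}
 \kappa\sum_{u\ne u^*}W_\tau(u)=\kappa(1+\nu)
\end{equation}
up to a negligible error. This proves (i), for every choice of $H$.

\subsection{Classical algorithms fail}\label{sec:sound}

Let $\mathcal A$ be a classical polynomial-time algorithm that receives the public key. We may assume that it makes exactly $\mathsf q$ distinct oracle queries, and that one of them is the string $Y$ that it outputs. We use $\mathcal A$ to compute, without the secret, a small set $G\subseteq\mD$ that contains $\xi$ whenever $\mathcal A$ passes, up to a small failure probability.

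\emph{Computing $G$.} Put $L=n\mathsf q$. Run $\mathcal A$ once, answering each query with a fresh uniform challenge. Call this the main run. For each $k\le\mathsf q$, save the state of $\mathcal A$ just after it has issued its $k$th query. From this state, run $L$ independent \emph{replays}, with fresh random bits and fresh answers to the $k$th and all later queries. This copying of the state is where we use that $\mathcal A$ is classical.

Each replay at $k$ has a matrix $T$, defined by the answer to the $k$th query, and an output $v$. For $\zeta\in\mD$, it defines the linear system $T_i\cdot a=\zeta\cdot v_i$, $1\le i\le2n$, in the unknown $a$. For each triple of distinct replays at $k$, solve the three systems together. If the solution exists and is unique, put it in a list $\mL_{k\zeta}$. Each list has at most $L^3$ entries.

Suppose that the main run outputs $(Y,v,w)$, where $Y$ is its $k^*$th query, and that the answer to this query defines $T$ and $\lambda$. Let $G$ be the set of $\zeta\in\mD$ for which some $a_\zeta\in\mL_{k^*\zeta}$ satisfies
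\begin{equation}
 T_i\cdot a_\zeta=\zeta\cdot v_i\quad\text{for all }i,\qquad\text{and}\qquad\lambda\cdot a_\zeta\ne\zeta\cdot w . \label{eq:G}
\end{equation}
This computation takes polynomial time and uses only the public key.

\begin{lem}\label{lem:in}
The probability that the main run passes and $\xi\notin G$ is at most $3\mathsf q/(L+1)+\mathsf qL^3d^{4-2n}$.
\end{lem}

\begin{proof}
Fix $k$, the keys, and the state saved at $k$. The rest of the main run and the $L$ replays are independent and identically distributed. Call one of them \emph{good} if it outputs its $k$th query as $Y$ and passes. If at most three of these $L+1$ runs are good, symmetry shows that the main run is among them with probability at most $3/(L+1)$. Sum over $k$. Except with probability $3\mathsf q/(L+1)$, a passing main run is accompanied by three good replays at $k^*$.

These four runs output the same $Y$, so they have the same decoded vector $a(Y)$. This vector solves the systems of the three replays for $\zeta=\xi$. By Lemma~\ref{lem:hash}, except with probability $\mathsf qL^3d^{4-2n}$, no triple of replays at any $k$ has a common nonzero kernel vector. Then $a(Y)\in\mL_{k^*\xi}$. It satisfies \eqref{eq:G} because the main run passes.
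\end{proof}

\begin{lem}\label{lem:small}
For every public key, $|G|\le\kappa|\mD|$ except with negligible probability.
\end{lem}

\begin{proof}
Fix $k$. Consider all linear combinations over $\F_d$ that use at most one entry from each list $\mL_{k\zeta}$. There are at most $(dL^3+1)^{|\mD|}$ of them, which is polynomial in $n$. The lists depend only on the state saved at $k$ and on its replays. They are therefore independent of the $k$th answer in the main run. By Lemma~\ref{lem:hash}, except with probability $\mathsf q(dL^3+1)^{|\mD|}d^{1-2n}$, for every $k$ the matrix defined by this answer annihilates none of the nonzero combinations.

Assume this, and choose a vector $a_\zeta$ as in \eqref{eq:G} for each $\zeta\in G$. If $\sum_{\zeta\in G}c_\zeta\zeta=0$, then
\[
 T_i\cdot\sum_{\zeta\in G}c_\zeta a_\zeta=\Big(\sum_{\zeta\in G}c_\zeta\zeta\Big)\cdot v_i=0\quad\text{for all }i,
\]
and hence $\sum_{\zeta\in G}c_\zeta a_\zeta=0$. Thus $\zeta\mapsto a_\zeta$ respects every linear relation in $G$ and extends to a linear map on $\F_d^{2r}$. It follows that $\zeta\mapsto\lambda\cdot a_\zeta-\zeta\cdot w$ extends to a linear functional. By \eqref{eq:G}, this functional vanishes nowhere on $G$. Its kernel has at least $d^{2r-1}$ elements, so $|G|\le d^{2r}-d^{2r-1}=\kappa|\mD|$.
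\end{proof}

If the public key were uniform, $G$ would be independent of $\xi$. Lemma~\ref{lem:small} would then give $\Prob(\xi\in G)\le\kappa+o(1)$. The event $\xi\in G$ can be tested in polynomial time from $\xi$ and the public key, so Lemma~\ref{lem:key} gives the same bound for the true key. With Lemma~\ref{lem:in}, we obtain
\begin{equation}
 \Prob(\mathcal A\text{ passes})\le\kappa+\frac3n+o(1).
\end{equation}
This proves (ii).

In the interactive version, the prover reports $Y$, receives a uniform challenge, and replies with $(v,w)$. This is the case $\mathsf q=1$ of the argument above, and no oracle is involved. The proof of Theorem~\ref{thm:main} is complete. \hfill$\square$

\subsection{Several copies}\label{sec:copies}

For a constant $k$, run $k$ circuits with independent keys. Use one hash of all their records to obtain $k$ independent challenges, and require all $k$ tests to pass. By Sec.~\ref{sec:complete}, the quantum circuit passes with probability $[\kappa(1+\nu)]^k-o(1)$.

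In Sec.~\ref{sec:sound}, call a run good only if it passes all the tests. The same replays produce sets $G_1,\dots,G_k$, and Lemmas~\ref{lem:in} and~\ref{lem:small} apply to each of them. With uniform public keys, the $k$ secret directions are independent of one another and of these sets. A classical algorithm therefore passes with probability at most $\kappa^k+o(1)$. For $\Str$, we have $\kappa=3/4$ and $\nu=1/3$, so the gap tends to $1-(3/4)^k$.

\section{Proof of Theorem~\ref{thm:cv}}\label{sec:cv}

We implement the same circuit with oscillators. The keys and the test are unchanged, so (ii) is already proved. It remains to construct the ancillas and to prove (i).

\subsection{Coarse graining the resource}

Let $\tau$ have $r$ modes, and use standard quadratures with commutator $i$. Divide phase space into cubic cells of side $\sqrt{\pi/d}$, centered at the points of $\sqrt{\pi/d}\,\Z^{2r}$. For $u\in\F_d^{2r}$, let $W^{(d)}(u)$ be the integral of $W_\tau$ over the cells whose integer index is congruent to $u$. These numbers sum to one. Related periodized Wigner functions appear in the study of GKP codes~\cite{DFC}.

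For every large prime $d$, some $W^{(d)}(u)$ is negative. Indeed, $W_\tau$ is continuous, so it is bounded above by a negative constant on some cube. The cells contained in this cube have total integral at most $-c$, for a constant $c>0$ and all large $d$. The period $\sqrt{\pi d}$ tends to infinity. So these cells have distinct indices modulo $d$, and their other periodic copies lie outside a ball of diverging radius. By integrability, the copies contribute $o(1)$. The sum of $W^{(d)}$ over these indices is therefore negative. Fix such a $d$, let $u^*$ minimize $W^{(d)}$, and set $\nu=-W^{(d)}(u^*)$.

A single photon has $W_\tau(x,p)=\pi^{-1}(2x^2+2p^2-1)e^{-x^2-p^2}$. Take $d=3$ and $a=\sqrt{\pi/12}$, and let $S=\bigcup_{k\in\Z}[6ka-a,6ka+a]$. Then
\[
 W^{(3)}(0)=I_0(2I_2-I_0),\qquad
 I_0=\frac1{\sqrt\pi}\int_Se^{-x^2}dx,\qquad
 I_2=\frac1{\sqrt\pi}\int_S2x^2e^{-x^2}dx .
\]
The central interval contributes $\erf(a)=0.53068\ldots$ to $I_0$ and $\erf(a)-e^{-a^2}/\sqrt3=0.08632\ldots$ to $I_2$. The other intervals lie in $|x|\ge5a$ and add less than $0.0045$ to $I_2$. Hence $I_0>0.53$ and $I_2<0.091$, which give $\nu>0.18$ and $\kappa\nu>0.13$.

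\subsection{Finite-energy ancillas}

Rescale all quadratures by $\sqrt{N/\pi}$. The Wigner function becomes
\[
 W_\rho(q,p)=\frac1N\int e^{-2\pi ixp/N}\bra{q+x}\rho\ket{q-x}\,dx,
\]
and the cells above have side $M$.

Put $\eta=N^{-3}$, and choose $\alpha,\beta,\sigma>0$ with $\alpha\beta=N$. In Eq.~\eqref{eq:comb}, let $\phi=\sqrt{g_\sigma}$, let $X$ translate the position by $\alpha$, and take $\varsigma=\beta/\eta$. We have $W_\phi(q,p)\propto g_\sigma(q)g_{N/\sigma}(p)$. The $(k,l)$ term of Eq.~\eqref{eq:comb} has Wigner function $g_\varsigma(k)g_\varsigma(l)W_\phi(q-\alpha k,p)e^{-2\pi ilp/\beta}$. Poisson summation over $l$ gives
\begin{equation}
 W_\Omega(q,p)\propto\Big[\sum_kg_{\beta/\eta}(k)\,g_\sigma(q-\alpha k)\Big]
 \Big[g_{N/\sigma}(p)\sum_lg_\eta(p-\beta l)\Big]>0 .
\end{equation}
The underlying cancellation of negative peaks is already visible for ideal grid states~\cite{GKP}. Here it is exact at finite energy.

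The position is within $\sigma\sqrt n$ of $\alpha\Z$, except with negligible probability. For the momentum, put $\Sigma^2=N^2/\sigma^2+\eta^2$ and complete the square. The momentum distribution is a mixture over $l$, with weights $g_\Sigma(\beta l)$, of Gaussians with mean $\beta l(1-\eta^2/\Sigma^2)$ and width at most $\eta$. Except with negligible probability, we therefore have
\[
 |\beta l|\le\Sigma\sqrt n,\qquad |p-\beta l|\le2\eta\sqrt n .
\]
Both coordinates are efficiently samplable.

We define the four ancillas by the following values of $(\alpha,\beta,\sigma)$:
\[
 \mathsf Z:(dM,M,\eta),\qquad \mathsf X:(M,dM,\eta),\qquad
 \mathsf U:(1,N,\eta),\qquad \mathsf G:(N,1,M^{3/2}).
\]
All second moments are polynomial in $N$, so the energies are polynomial in $n$. Except with negligible probability, each coordinate other than the position of $\mathsf G$ is within $2\eta\sqrt n$ of an integer obeying Eq.~\eqref{eq:support}. The position of $\mathsf G$ is a real number with $|q|_N\le\sqrt n\,M^{3/2}$.

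\subsection{Rounding the outcomes}

The gates \eqref{eq:read} are Gaussian, and $\tau$ is supplied directly. In Step 2, round each homodyne outcome to an integer and reduce it modulo $N$. In Step 4, round each outcome to a multiple of $M$ before dividing by $M$.

Every outcome is an integer linear combination of initial coordinates. By Eqs.~\eqref{eq:gadget} and~\eqref{eq:forms}, the absolute values of the coefficients sum to $O(n^2N^2)$. Replacing the nearly integer coordinates by the corresponding integers thus changes each outcome by $O(n^{5/2}N^2\eta)=o(1)$. Two kinds of coordinates remain.

The position of a $\mathsf G$ register enters exactly one outcome, with coefficient one. Rounding this outcome amounts to replacing that position by an integer at distance less than one, which obeys Eq.~\eqref{eq:support}.

Each coordinate of $\tau$ also enters exactly one outcome, with coefficient $-1$. Rounding amounts to replacing $R_\tau$ by $Mu_\tau$, where $u_\tau$ is the index of its cell. The only exceptions are points within $o(1)$ of a cell boundary. Since $W_\tau$ is integrable, these points have $|W_\tau|$-measure $o(1)$.

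The calculation of Sec.~\ref{sec:complete} now applies, with $u_\tau\bmod d$ weighted by $W^{(d)}$. The negligible ancilla failure probabilities are multiplied by at most the constant $\|W_\tau\|_1$. The circuit passes with probability $\kappa(1+\nu)-o(1)$. \hfill$\square$

\section{Proof of Proposition~\ref{pro:exact}}\label{sec:exact}

Let $\mathbb T$ be the projector onto $(\ket0+e^{2\pi i/9}\ket1+e^{-2\pi i/9}\ket2)/\sqrt3$, and set
\begin{equation}
 \omega\propto\Str\otimes\Str\otimes\mathbb T+(I-\Str)\otimes I\otimes I .
\end{equation}
This is the transducer state of Ref.~\cite{Prakash}, with the output chosen to contain a new strange state. At the origin, $W_\Str=-1/3$ and $W_{I-\Str}=2/3$. Elsewhere, both equal $1/6$. Since $|W_{\Str\otimes\mathbb T}|\le1/9=W_{I\otimes I}$, the state $\omega$ is Wigner positive.

Project a copy of $\Str$ and the first qutrit of $\omega$ onto $\sum_j\ket{jj}/\sqrt3$. This is a postselected stabilizer measurement. Since $\Str^T=\Str$, it annihilates the second term of $\omega$ and leaves exactly $\Str\otimes\mathbb T$. By iterating, we obtain any number of copies of $\mathbb T$ from one strange state.

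Clifford gates and injection of $\mathbb T$ are universal~\cite{CAB}, and postselection removes the need for adaptive corrections. The postselected circuits therefore decide every language in $\mathsf{PostBQP}=\mathsf{PP}$~\cite{Aaronson}. A classical sampler with multiplicative error below $\sqrt2$ would give $\mathsf{PostBPP}=\mathsf{PP}$, which collapses the polynomial hierarchy to its third level~\cite{BJS}. \hfill$\square$

\end{document}
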